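# A Sharp Exploration Threshold for Near-Uniform Play in Many-Player Gaussian Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Q-Learning in Gaussian games with $p$ players, $N$ actions and payoff correlation $\gamma\in(0,1]$. Chan, de Keijzer, Galla, Leonardos and Ventre predict that for many players the critical exploration rate is $(1+\gamma)\sqrt{e(p-1)}$. Identical payoffs would then require twice the zero-sum benchmark $\sqrt{e(p-1)}$. We prove that, as $p\to\infty$ with $\ln N=o(p)$, the transition occurs at

$$\sqrt{p(1-1/N)}\;\min_{r>0}\frac{e^{r/2}(1+\gamma r)}{\sqrt r}.$$

Above this rate, with high probability, Q-Learning from uniform play converges to a stable Quantal Response Equilibrium (QRE) and no action goes extinct. Below it, the trajectory leaves every bounded relative-entropy neighbourhood of uniform play. The rate is strictly smaller than predicted for every $\gamma>0$, and the factor two becomes $1.639\ldots$. For fixed $N$ we also prove a lower bound that does not depend on the starting point: below the threshold, in every QRE that is not linearly unstable, almost all players have lost all but one of their actions.

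## Introduction

Agents who learn to coordinate must decide how much to explore. Heavy exploration keeps every action in use. Light exploration lets the players reinforce one another's early choices and discard the rest. Random games provide a setting in which the boundary between these behaviours can be computed.

Chan et al. (2025) study this boundary for Q-Learning in Gaussian coordination games. They derive a stability criterion by the generating-functional method and solve it numerically. Extrapolating in the number of players, they arrive at

$$T_{\rm crit}=(1+\gamma)\sqrt{e(p-1)},\tag{1}$$

where $\gamma$ is the correlation between two players' payoffs. Their Observation 1 is the case $\gamma=1$: pure coordination needs twice as much exploration as a zero-sum game. This paper determines exactly how far (1) can be lowered when the number of players is large.

**Related Work and Our Contribution.** The model is due to Galla and Farmer (2013) and Sanders, Farmer and Galla (2018). The latter obtain the benchmark $\sqrt{e(p-1)}$ for uncorrelated and zero-sum games with many players. These calculations, like (1), are not rigorous. Worst-case guarantees, such as those of Hussain, Belardinelli and Piliouras (2023), scale with payoff differences and so require exponentially more exploration in this model.

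Theorem 1 locates the transition for Q-Learning started from uniform play, when $p\to\infty$ and $\ln N=o(p)$. Theorem 2 shows, for fixed $N$, that below this rate only almost pure QRE can be stable. Our range allows $N$ to grow faster than any power of $p$. It does not include the iterated limit of Chan et al., in which $N\to\infty$ first.

The proofs build on several earlier ideas:

- We condition on finitely many evaluations of a Gaussian field, as in Bolthausen (2014) and, for isotropic gradient fields, Benning and Döring (2026).
- We pass to continuous time by discretisation, as in Celentano, Cheng and Montanari (2021).
- Rooted trees serve as a basis for limiting iterates in Jones and Pesenti (2024).
- A finite-time analysis followed by a local contraction appears in Celentano, Fan and Mei (2023).
- Our count of equilibria follows the Kac–Rice approach of Fyodorov (2016) and Ben Arous, Fyodorov and Khoruzhenko (2021).

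## Preliminaries

**Games and payoffs.** Each of $p$ players has $N\ge2$ actions. At the action profile $\mathbf a$, player $i$ receives

$$\Pi(\mathbf a)_i=\sqrt\gamma\,g_0(\mathbf a)+\sqrt{1-\gamma}\,g_i(\mathbf a),$$

where $g=(g_k(\mathbf a))$ is a standard Gaussian vector. Thus $\gamma$ is the parameter $\hat\Gamma=\Gamma/(p-1)$ of Chan et al. For a strategy profile $x$, let $R(a,x^{-i})^i$ be the expected payoff of action $a$ to player $i$. We measure distance from uniform play by

$$\mathrm{KL}(x)=\sum_{i,a}x^i_a\ln(Nx^i_a).$$

**Q-Learning.** At exploration rate $\tau>0$, strategies evolve by

$$\dot x^i_a/x^i_a=R(a,x^{-i})^i-\tau\ln x^i_a-\rho^i,\tag{2}$$

where $\rho^i$ preserves normalisation.

**Definition 1.** A *QRE* is an interior fixed point of (2). It is *stable* if all eigenvalues of the linearisation have negative real part. It is *unstable* if some eigenvalue has positive real part.

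**Rescaling of $T$.** The scaled rate in (1) is $T=\tau N^{(p-1)/2}$. We set

$$T=\theta\sqrt{p(1-1/N)}.$$

Throughout, $\theta>0$ and $\gamma\in(0,1]$ are fixed and $p\to\infty$. "With high probability" (w.h.p.) refers to the draw of the game. For large $N$, prediction (1) reads $\theta=(1+\gamma)\sqrt e$.

### Analytic Background

Give $\mathbb R^N$ the inner product $\langle v,w\rangle=N^{-1}\sum_av_aw_a$. Let $E$ be the orthogonal sum of $p$ copies of $\mathbf 1^\perp$, of dimension $d=p(N-1)$. Write $X^i=Nx^i=\mathbf 1+m^i$, so that $m\in E$. Let $u^i$ be the projection of $\ln x^i$ onto $\mathbf 1^\perp$. Then $m=\psi(u)$, where

$$\psi(u)^i=e^{u^i}/\langle e^{u^i},\mathbf 1\rangle-\mathbf 1.$$

The derivative $D=\psi'(u)$ is block diagonal, with $\langle D_iv,w\rangle=\operatorname{Cov}_{x^i}(v,w)$.

Define independent multilinear forms

$$G_k(Y^1,\dots,Y^p)=d^{-1/2}N^{-p/2}\sum_{\mathbf a}g_k(\mathbf a)\prod_iY^i_{a_i},\qquad 0\le k\le p.$$

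They satisfy $\mathbb E\,G_k(Y)G_k(Z)=d^{-1}\prod_i\langle Y^i,Z^i\rangle$. Define $F:E\to E$ by

$$\langle F(m),v\rangle=\sum_i(\sqrt\gamma\,G_0+\sqrt{1-\gamma}\,G_i)(v^i,X^{-i}).$$

With time measured in units of $1/\tau$, equation (2) becomes

$$\dot u=F(\psi(u))/\theta-u.\tag{3}$$

Writing $q_k=1+\langle m^k,n^k\rangle$, we have

$$d\,\mathbb E\langle F(m),v\rangle\langle F(n),w\rangle=\sum_i\langle v^i,w^i\rangle\prod_{k\ne i}q_k+\gamma\sum_{i\ne j}\langle v^i,n^i\rangle\langle m^j,w^j\rangle\prod_{k\ne i,j}q_k.\tag{4}$$

**Effective Dynamics.** Let $\mathcal H$ be the real $\ell^2$ space over finite unlabelled rooted trees. Let $n_{\sigma'}(\sigma)$ count the children of the root of $\sigma$ whose subtree is $\sigma'$. Define

$$S(\mu)_\sigma=\prod_{\sigma'}\frac{\mu_{\sigma'}^{\,n_{\sigma'}(\sigma)}}{\sqrt{n_{\sigma'}(\sigma)!}}.$$

Trees correspond bijectively to finite multisets of trees. Hence the degree-$n$ part of $S(\mu)$ has norm $|\mu|^n/\sqrt{n!}$, so $S$ is smooth, with derivatives bounded on bounded sets. The same bijection and differentiation give

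$$\begin{gathered}\langle S(\mu),S(\nu)\rangle=e^{\langle\mu,\nu\rangle},\qquad S'(\mu)^\top S(\nu)=e^{\langle\mu,\nu\rangle}\nu,\\ S'(\mu)^\top S'(\nu)=e^{\langle\mu,\nu\rangle}(I+\nu\mu^\top).\end{gathered}\tag{5}$$

The Appendix proves that (3), started from uniform play, follows the deterministic flow

$$\dot\mu=f(\mu)/\theta-\mu,\qquad\mu(0)=0,\qquad f(\mu)=S(\mu)+\gamma S'(\mu)^\top\mu.\tag{6}$$

## Beyond the Linear Boundary

Define

$$\Theta(r)=\frac{e^{r/2}(1+\gamma r)}{\sqrt r},\qquad\theta^*(\gamma)=\min_{r>0}\Theta(r).\tag{7}$$

The derivative $\Theta'(r)$ has the sign of $\gamma r^2+(1+\gamma)r-1$. The minimum is therefore attained only at the positive root $r^*$ of this quadratic, and $r^*<1$. For $\theta>\theta^*$, let $r_\theta\in(0,r^*)$ solve $\Theta(r_\theta)=\theta$.

**Theorem 1.** *Let $p\to\infty$ with $\ln N=o(p)$, and start Q-Learning from uniform play.*

1. *If $\theta>\theta^*(\gamma)$, then w.h.p. $\sup_t\mathrm{KL}(x(t))\le3$ and $x(t)$ converges to a stable QRE $\bar x$. Moreover, in probability,*
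$$\sup_{t\ge0}\max_{i,a}|Nx^i_a(t)-1|\to0,\qquad\mathrm{KL}(\bar x)\to r_\theta/2.$$
2. *If $\theta<\theta^*(\gamma)$, then for every fixed $K$, w.h.p. $\sup_t\mathrm{KL}(x(t))>K$.*

Since $(1+\gamma)\sqrt e=\Theta(1)$, the threshold lies strictly below (1).

| $\gamma$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| Predicted, $(1+\gamma)\sqrt e$ | 2.061 | 2.473 | 2.885 | 3.297 |
| Proved, $\theta^*(\gamma)$ | 1.993 | 2.263 | 2.495 | 2.703 |

As $\gamma\to0$, $\theta^*(\gamma)$ tends to the benchmark $\sqrt e$. For identical payoffs, $r^*=\sqrt2-1$ and

$$\theta^*(1)/\sqrt e=\sqrt{2+2\sqrt2}\;e^{1/\sqrt2-1}=1.639\ldots$$

We first solve (6), which is where these constants arise. The Appendix transfers the solution to the game.

### Fixed Points

**Proposition 1.** *If $\theta<\theta^*$, the solution of (6) is unbounded. If $\theta>\theta^*$, it converges to a point $\mu_*$ with $|\mu_*|^2=r_\theta$ and $\mu_*=\chi S(\mu_*)$, where $\chi=\sqrt{r_\theta}\,e^{-r_\theta/2}$. In both cases $|\mu(t)|$ is nondecreasing.*

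*Proof.* Each coordinate of $f$ is a sum of monomials with nonnegative coefficients. The Euler map $\mu\mapsto(1-h)\mu+hf(\mu)/\theta$, with $h\le1$, is therefore monotone on the nonnegative cone. Letting $h\to0$, we see that $\mu(t)$ is coordinatewise nondecreasing. It also stays below any $\nu\ge0$ with $f(\nu)\le\theta\nu$. So it is either unbounded or converges in norm to a fixed point.

Take any $\mu$, and put $r=|\mu|^2$ and $V=S'(\mu)$. Suppose $v$ is supported on trees with at least $n$ vertices. Then $Vv$ is supported on trees with at least $n+1$ vertices. By (5), $|Vv|^2\le e^r(1+|\mu_{\ge n}|^2)|v|^2$, where $\mu_{\ge n}$ is the restriction of $\mu$ to trees with at least $n$ vertices. Since $|\mu_{\ge n}|\to0$,

$$\text{the spectral radius of }V\text{ is at most }e^{r/2}.\tag{8}$$

Now suppose $f(\mu)=\theta\mu$. Let $\chi\in\mathbb C$ be a root of $\theta=1/\chi+\gamma e^r\chi$ of least modulus. Then $|\chi|^2\le1/(\gamma e^r)$, strictly if $\theta^2>4\gamma e^r$. For $w=\mu-\chi S(\mu)$, (5) gives

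$$\gamma V^\top w=\theta\mu-S(\mu)-\gamma\chi e^r\mu=w/\chi.$$

If $\gamma<1$ or $\theta^2>4\gamma e^r$, then $\gamma\chi V^\top$ has spectral radius below one, so $w=0$. Thus $\chi$ is real and positive, $r=\chi^2e^r$, and $\theta=\Theta(r)$.

For $\gamma<1$, a bounded solution therefore forces $\theta\ge\theta^*(\gamma)$. For $\gamma=1$, the limit of a bounded solution dominates the solution for every $\gamma'<1$. Hence $\theta\ge\theta^*(\gamma')$, and we let $\gamma'\uparrow1$.

Finally, let $\theta>\theta^*$ and $\chi=\sqrt{r_\theta}e^{-r_\theta/2}$. The iteration $\nu\mapsto\chi S(\nu)$ from zero is nondecreasing. Its squared norm follows $r\mapsto\chi^2e^r$, whose least fixed point is $r_\theta$. So it converges to some $\mu_*=\chi S(\mu_*)$ with $|\mu_*|^2=r_\theta$, and (5) gives $f(\mu_*)=\theta\mu_*$.

Thus $\mu(t)$ converges to a fixed point $\bar\mu\le\mu_*$, of squared norm $r\le r_\theta$. Since $\gamma r_\theta<1$, we have $\theta^2>4\gamma e^{r}$. Hence $\Theta(r)=\theta$, which gives $r=r_\theta$ and $\bar\mu=\mu_*$. ∎

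### Stability Analysis

**Proposition 2.** *If $\theta>\theta^*$, then both $(1+\gamma)e^{r_\theta/2}$ and the spectral radius of $f'(\mu_*)$ are less than $\theta$.*

*Proof.* Write $r=r_\theta$, $\mu=\mu_*$ and $V=S'(\mu)$. The first claim is equivalent to $(1-\sqrt r)(1-\gamma\sqrt r)>0$. For the second, (5) and $\mu=\chi S(\mu)$ give

$$f'(\mu)=V+\gamma V^\top+\gamma\chi e^r\mu\mu^\top,\qquad V^\top\mu=\chi e^r\mu.$$

Let $|z|\ge\theta$, and let $\zeta$ be a root of $z=1/\zeta+\gamma e^r\zeta$ of least modulus. Both $|\zeta|$ and $\chi$ lie in $(0,(\gamma e^r)^{-1/2}]$, where $t\mapsto1/t+\gamma e^rt$ decreases. Hence $|\zeta|\le\chi$. By (5),

$$z-f'(\mu)=\zeta^{-1}(I-\gamma\zeta V^\top)(I-\zeta V)-\gamma e^r(\chi+\zeta)\mu\mu^\top.$$

Both factors are invertible by (8), because $|\zeta|e^{r/2}\le\sqrt r<1$. Put $t=\zeta/\chi$. By the Sherman–Morrison formula, $z-f'(\mu)$ is invertible unless

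$$\frac{\gamma r^2t(1+t)}{(1-rt)(1-\gamma rt)}=1.$$

The left side has modulus at most $2\gamma r^2/((1-r)(1-\gamma r))$. For $r<1$, this is less than one exactly when $r<r^*$. ∎

### Asymptotic Extinction

Theorem 1 leaves open whether another starting point could reach a well-mixed stable QRE below $\theta^*$. For fixed $N$, none exists.

**Theorem 2.** *Fix $N\ge2$ and $\theta<\theta^*(\gamma)$. W.h.p., every QRE that is not unstable satisfies*

$$\eta(x):=\frac1p\sum_i\Big(1-\max_ax^i_a\Big)\le p^{-1/5}.\tag{9}$$

**Corollary 1.** *Under the same assumptions, the following holds w.h.p. for Lebesgue-almost every initial profile. If Q-Learning converges, its limit satisfies (9). If $\gamma=1$, it does converge.*

By (9), all but a fraction $p^{-1/10}$ of the players put probability at least $1-p^{-1/10}$ on one action. So for fixed $N$, the fraction of actions whose probability vanishes as $p\to\infty$ is zero at the QRE of Theorem 1. At every stable QRE below the threshold it is $1-1/N$, the largest possible value.

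**Discussion.** Proposition 2 suggests where (1) comes from. The quantity $(1+\gamma)e^{r/2}$ is the edge of the random-matrix part of the Jacobian. It meets $\Theta(r)$ at $r=1$, which gives exactly (1). However, the branch of fixed points issuing from uniform play has already folded at $r^*<1$. The fold is caused by a single collective direction, the rank-one term above, which a criterion based on the bulk edge does not detect.

Theorem 1 does not assert that $\bar x$ is the only QRE. For $\gamma=1$, this is false at every fixed $\theta>\theta^*$. A maximiser of the common payoff minus $\tau\,\mathrm{KL}$ is a QRE, with payoff at least $\max_{\mathbf a}g_0(\mathbf a)-\tau p\ln N\to\infty$. The payoff at $\bar x$ is at most $|g_0|N^{-p/2}e^{|m|^2/2}=O(1)$, by Cauchy–Schwarz. We therefore read (1) as a prediction about the near-uniform QRE.

## Conclusion

When $p\to\infty$ and $\ln N=o(p)$, the exploration rate that keeps Q-Learning near its uniform start can be lowered from the linear boundary (1) to the curve (7), and no further. For fixed $N$, below this curve only almost pure QRE can be stable. Three questions remain open here: the behaviour at $\theta=\theta^*$, the extension of Theorem 2 to growing $N$, and convergence below the threshold when $\gamma<1$.

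## Appendix

The proofs are arranged as follows.

1. Estimates on the Gaussian field.
2. Derivation of the effective dynamics.
3. Proof of Theorem 1.
4. Proofs of Theorem 2 and Corollary 1.

Random $o(1)$ terms tend to zero in probability. The covariance of a random matrix is an operator on Hilbert–Schmidt (HS) space. We write $Z^\circ$ for a matrix $Z$ on $E$ with its $p$ diagonal blocks set to zero. For $m\in E$, put

$$\lambda_i=1+|m^i|^2,\qquad\Lambda=\prod_i\lambda_i,\qquad\hat m^i=m^i/\lambda_i,\qquad B_i=I-m^i(\hat m^i)^\top.$$

### 1. Estimates on the Gaussian field

**Lemma 1.** *There is an absolute constant $L$ such that, w.h.p., for all $m\in E$ and $j=0,1,2$,*

$$\|F^{(j)}(m)\|\le L(1+|m|)^5\sqrt\Lambda.$$

*Also, for any two payoff arrays, $|F_g(m)-F_{g'}(m)|\le(1+|m|)\sqrt{\Lambda/d}\,|g-g'|$.*

*Proof.* For complex $m$, (4) with $n=\bar m$ gives

$$d\,\mathbb E|\langle F(m),v\rangle|^2\le(1+|m|^2)\Lambda|v|^2.$$

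Since $F$ is linear in $g$, the last claim follows.

If $|z|\le1/(1+|m|)$, then $\Lambda(m+z)\le e^3\Lambda(m)$. So, for $j\le3$ and vectors in the unit ball, Cauchy's estimates bound the $L^2$ norm of

$$\Lambda^{-1/2}\langle F^{(j)}(m)[w_1,\dots,w_j],v\rangle$$

by $C(1+|m|)^{j+1}/\sqrt d$. Also $|\nabla\ln\Lambda|\le2|m|$. For $j\le2$ and $|m|\le n$, this Gaussian process has at most $4d$ parameters and is $Cn^4/\sqrt d$-Lipschitz in $L^2$. By the Sudakov–Fernique and Borell inequalities, its supremum is at most $C'n^5$ except with probability $e^{-dn}$. Sum over integers $n\ge1$. ∎

**Lemma 2.** *At each $m$, there are a centred Gaussian matrix $A=A^\circ$ and a centred Gaussian vector $b$ with*

$$F'(m)=A+\big(\hat mb^\top+F(m)\hat m^\top\big)^\circ.$$

*The covariance of $b$ is at most $\Lambda/d$. The block pairs $(A_{ij},A_{ji})$, $i<j$, are independent, and*

$$\begin{aligned}d\,\mathbb E\langle A_{ij}w,v\rangle\langle A_{ij}w',v'\rangle&=\frac{\Lambda}{\lambda_i\lambda_j}\langle v,(\gamma B_i+(1-\gamma)I)v'\rangle\langle w,B_jw'\rangle,\\ d\,\mathbb E\langle A_{ij}w,v\rangle\langle A_{ji}v',w'\rangle&=\frac{\gamma\Lambda}{\lambda_i\lambda_j}\langle v,B_iv'\rangle\langle w,B_jw'\rangle.\end{aligned}$$

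*Proof.* For $v\in\mathbf 1^\perp$ in slot $i$, let $\tilde v=v-\langle\hat m^i,v\rangle X^i$. Then $\tilde v\perp X^i$ and $\langle\tilde v,\tilde v'\rangle=\langle v,B_iv'\rangle$. With $v$ in slot $i$ and $w$ in slot $j\ne i$, define

$$\langle A_{ij}w,v\rangle=\sqrt\gamma\,G_0(\tilde v,\tilde w,X^{-ij})+\sqrt{1-\gamma}\,G_i(v,\tilde w,X^{-ij}),$$

and $\langle b^j,w\rangle=\sqrt\gamma\,G_0(\tilde w,X^{-j})$. The decomposition follows by multilinearity. The other claims follow from the product covariance of the $G_k$. ∎

We use two standard facts. First, centred Gaussian vectors whose covariances differ by $\varepsilon$ in norm can be coupled so that their difference has covariance at most $\varepsilon$. This follows from $\|C_1^{1/2}-C_2^{1/2}\|\le\|C_1-C_2\|^{1/2}$. Second, a centred Gaussian $d\times d$ matrix with covariance at most $\varepsilon/d$ has expected norm $O(\sqrt\varepsilon)$.

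Let $W$ be the centred Gaussian matrix on $E$ with

$$d\,\mathbb EW_{ab}W_{a'b'}=\delta_{aa'}\delta_{bb'}+\gamma\delta_{ab'}\delta_{ba'}$$

in an orthonormal basis. Its law is invariant under orthogonal conjugation.

**Lemma 3.** *There is an operator $W_\infty$ of spectral radius at most $1+\gamma$ with $\|W^j\|\to\|W_\infty^j\|$ for each $j$. Also, $d^{-1}\operatorname{tr}W^j$ tends to the $j$th moment of the semicircle law of variance $\gamma$.*

*Proof.* We use Theorem 2.10 of Bandeira, Boedihardjo and van Handel (2023). It concerns independent centred self-adjoint Gaussian matrices $H_k$ with $\|\mathbb EH_k^2-I\|\to0$ and covariance norm $o(\ln^{-3}d)$. The norm and normalised trace of any polynomial in them converge almost surely to those of the same polynomial in free semicircular elements.

Apply this to the normalised symmetric part of $W$ and $\mathrm i$ times its normalised antisymmetric part. Realise the semicircular elements as $\ell_k+\ell_k^*$, with creation operators $\ell_k$ on full Fock space. Then

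$$W_\infty=U_++U_-^*,\qquad U_\pm=\sqrt{\tfrac{1+\gamma}2}\,\ell_1\pm\mathrm i\sqrt{\tfrac{1-\gamma}2}\,\ell_2.$$

The $U_\pm$ are isometries with $U_-^*U_+=\gamma$. Each Dyck word therefore contributes $\gamma^{j/2}$ to the $j$th vacuum moment, and other words contribute zero.

If $|z|>1+\gamma$, write $z=1/\zeta+\gamma\zeta$ with $|\zeta|<1$. Then $z-W_\infty=\zeta^{-1}(I-\zeta U_-^*)(I-\zeta U_+)$ is invertible. ∎

### 2. Derivation of the effective dynamics

Call a deterministic sequence of distinct points $\mu_1=0,\mu_2,\dots$ in $\mathcal H$ *admissible* if

$$\mu_{k+1}\in\mathcal K_k:=\operatorname{span}\{S(\mu_1),\dots,S(\mu_k)\}.$$

When extending such a sequence, we skip repeated points.

**Lemma 4.** *For an admissible sequence, $f(\mu_k)\in\mathcal K_k$. There are random linear maps $\iota:\mathcal K_k\to E$, each extending the previous one, such that for every fixed $k$:*

1. *$\iota|_{\mathcal K_k}$ is measurable with respect to $\mathcal F_k=\sigma(F(\iota\mu_a):a\le k)$;*
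2. *$|\iota v|\to|v|$ and $\max_i|(\iota v)^i|\to0$ for each $v\in\mathcal K_k$;*
3. *$F(\iota\mu_a)=\iota f(\mu_a)+o(1)$ for $a\le k$.*

*Proof.* On both $\mathcal H$ and $E$, define $\mathcal C(\mu,\nu)=e^{\langle\mu,\nu\rangle}(I+\gamma\nu\mu^\top)$.

The vectors $S(\mu_a)$ are linearly independent, and $\sum_aS'(\mu_a)v_a=0$ forces every $v_a=0$. To see this, pair with $S(z)$ and restrict $z$ to generic lines, where the resulting exponentials are distinct. By (5), the block operator $[\mathcal C(\mu_a,\mu_b)]_{a,b\le k}$ is thus positive definite on the finite-dimensional space $(\mathcal K_k)^k$. On the orthogonal complement it acts as the Gram matrix of the $S(\mu_a)$. So it has a bounded inverse.

Let $(\alpha_a)$ be the basis of $\mathcal K_k$ dual to $(S(\mu_a))$, and let $P_k$ project onto $\mathcal K_k$. For $\mu\in\mathcal K_k$ we have $\mu=\sum_a\langle\mu,\alpha_a\rangle S(\mu_a)$. Hence (5) gives

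$$\sum_{a\le k}\mathcal C(\mu,\mu_a)\alpha_a=P_kS(\mu)+\gamma S'(\mu)^\top\mu=f(\mu)-(I-P_k)S(\mu).\tag{A.1}$$

The left side lies in $\mathcal K_k$, which proves $f(\mu_k)\in\mathcal K_k$.

We construct $\iota$ by induction from $\mathcal K_0=\{0\}$. Given $\iota$ on $\mathcal K_k$, put $m_a=\iota\mu_a$ for $a\le k+1$. Each $m_a$ is determined by earlier observations. So the law of $g$ given $\mathcal F_k$ is obtained by Gaussian regression with these points treated as deterministic. By (4) and property 2,

$$d\operatorname{Cov}(F(m_a),F(m_b))=\mathcal C(m_a,m_b)+o(1)$$

in operator norm. Since $\iota$ is asymptotically isometric, the block matrix with $a,b\le k$ has a bounded inverse. By property 3 and (A.1), this inverse sends the observations to $(\iota\alpha_a)_a+o(1)$.

Put $\xi=(I-P_k)S(\mu_{k+1})\ne0$. By (A.1), the conditional mean of $F(m_{k+1})$ is $\iota(f(\mu_{k+1})-\xi)+o(1)$. Its conditional covariance, multiplied by $d$, is $|\xi|^2I+o(1)$ plus an operator of bounded rank and norm.

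Define $\iota\xi$ to be $F(m_{k+1})$ minus its conditional mean. Its norm tends to $|\xi|$, and its projection onto $\iota\mathcal K_k$ tends to zero. Each of its $p$ blocks has conditional fourth moment $O(p^{-2})$, so the largest block tends to zero. This gives all three properties for $k+1$. ∎

**Lemma 5.** *Let $\nu\in\mathcal K_k$ and $J=F'(\iota\nu)$. Let $P$ project onto $\iota\mathcal K_k$, and let $Q=I-P$. For every fixed $j$,*

$$\|J^jP\|\le\|f'(\nu)^j\|+o(1),\qquad\|(QJQ)^j\|\le e^{j|\nu|^2/2}\|W_\infty^j\|+o(1).$$

*Proof.* Fix $v_0\in\mathcal K_k$ and a small $h>0$. Put $v_{l+1}=(f(\nu+hv_l)-f(\nu))/h$. Append $\nu,\nu+hv_0,\dots,\nu+hv_{j-1}$ to the sequence. Lemmas 1 and 4 give $\iota v_{l+1}=J\iota v_l+O(h)+o(1)$, so

$$|J^j\iota v_0|=|f'(\nu)^jv_0|+O(h)+o(1).$$

The left side does not depend on $h$, so it converges to $|f'(\nu)^jv_0|$. As $\mathcal K_k$ is finite-dimensional, the first bound follows.

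For the second, let $n$ be $\iota\nu$ or one of the $\iota\mu_a$. Let $\hat n$ be obtained by multiplying its blocks by factors that are uniformly $1+o(1)$. Since $Qn=0$, for all $y\in E$,

$$\|Q(y\hat n^\top)^\circ Q\|_{\rm HS}\le|y|\big(|Q\hat n|+\max_i|\hat n^i|\big)=o(1)|y|.\tag{A.2}$$

The same holds for the transpose.

Freeze $\iota$ and compute first under the unconditioned law of $g$. Both $b$ and $F(\iota\nu)$ have covariance $O(1/d)$. By Lemma 2 and (A.2), the covariance of $QJQ$ is within $o(1/d)$ of that of $e^{|\nu|^2/2}QW^\circ Q$.

Next, differentiate (4) at $m=\iota\nu$. Put $\hat n^i=n^i/q_i$, $\hat w^i=w^i/q_i$ and $t_i=\langle m^i,\hat w^i\rangle$. For $i\ne l$, block $(i,l)$ of $d\operatorname{Cov}(J,\langle F(n),w\rangle)$ is

$$\Big(\prod_s q_s\Big)\Big[\hat w^i(\hat n^l)^\top+\gamma\hat n^i(\hat w^l)^\top+\gamma\Big(\sum_st_s-t_i-t_l\Big)\hat n^i(\hat n^l)^\top\Big],$$

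and the diagonal blocks vanish. This matrix has the form $(y\hat n^\top+\hat ny'^\top)^\circ$ with $|y|,|y'|\le C|w|$. By (A.2), the cross-covariance of $QJQ$ with the observations has norm $o(1/d)$.

The observations are $O(1)$, and their inverse covariance is $O(d)$. Conditioning on $\mathcal F_k$ therefore changes the mean of $QJQ$ by $o(1)$ in HS norm and its covariance by $o(1/d)$. Also $\|W-W^\circ\|\to0$, because $\mathbb E\|W_{ii}\|^4=O(p^{-2})$. So there is a coupling, with $W$ independent of $\mathcal F_k$, in which

$$\|QJQ-e^{|\nu|^2/2}QWQ\|\to0.$$

Apply Lemma 3 on the range of $Q$, which has dimension $d-O(1)$. ∎

### 3. Proof of Theorem 1

**Step 1: a cutoff.** Put $\delta=(\ln(pN)/p)^{1/4}\to0$. Let $\pi$ be the nearest-point projection of $E$ onto the convex set $\{\max_{i,a}|u^i_a|\le\delta\}$. On this set $\|\psi'-I\|=O(\delta)$. Define

$$\Phi(u)=F\big(u+\psi(\pi u)-\pi u\big)/\theta.$$

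By Lemma 1, w.h.p. $\Phi-F/\theta$ has size and Lipschitz constant $O(\delta)$ on any fixed ball. We study $\dot u=\Phi(u)-u$ with $u(0)=0$, and remove the cutoff in Step 4.

**Step 2: bounded times.** The Euler iterates of (6) form an admissible sequence. By Lemma 4, their images under $\iota$ satisfy the Euler recursion for $u$ up to $o(1)$. By Lemma 1 and Grönwall's inequality, both Euler schemes have error $O(h)$ at step size $h$, with constants independent of $p$.

So let $t_0$ be any time at which $\mu(t_0)$ exists, and let $\varepsilon>0$. There is an Euler iterate $\nu$ with $|\nu-\mu(t_0)|\le\varepsilon$ such that, w.h.p.,

$$|u(t_0)-\iota\nu|\le\varepsilon,\qquad\sup_{t\le t_0}|u(t)|\le|\mu(t_0)|+1.\tag{A.3}$$

If $\theta<\theta^*$, Proposition 1 lets us choose $t_0$ so that w.h.p. $|u(t_0)|^2>2K+1$.

**Step 3: trapping when $\theta>\theta^*$.** By Proposition 2 and Lemma 3, there are $0<\kappa<\kappa_1<\theta$ and $C_0\ge1$ such that, for all $j$,

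$$\|f'(\mu_*)^j\|\le C_0\kappa^j,\qquad e^{jr_\theta/2}\|W_\infty^j\|\le C_0\kappa^j.$$

Let $L_0$ be the bound from Lemma 1 on the ball of radius 3. Fix $n$ with

$$4C_0\kappa^n+4nL_0C_0^2\kappa^{n-1}\le\kappa_1^n.$$

Taking $t_0$ large and $\varepsilon$ small makes $\nu$ as close to $\mu_*$ as we wish. Lemma 5 then gives, w.h.p., $\|J^jP\|,\|(QJQ)^j\|\le2C_0\kappa^j$ for all $j\le n$. The identity

$$J^n=J^nP+\sum_{j=0}^{n-1}J^{n-1-j}PJQ(QJQ)^j+(QJQ)^n$$

yields $\|J^n\|\le\kappa_1^n$.

Define the norm $|v|_J=\sum_{0\le j<n}\kappa_1^{-j}|J^jv|$. Then $|Jv|_J\le\kappa_1|v|_J$ and $|v|\le|v|_J\le C_1|v|$, where $C_1$ depends on neither $p$ nor $\nu$. By the bound on $F''$, the map $\Phi$ is $(1-c)$-Lipschitz in this norm on the ball $|u-\iota\nu|_J\le4\varepsilon_0$. Here $c>0$ and $\varepsilon_0\in(0,1/5)$ also depend on neither $p$ nor $\nu$.

By Lemma 4, $|\Phi(\iota\nu)-\iota\nu|=|f(\nu)/\theta-\nu|+o(1)$, which can be made arbitrarily small. So $\Phi$ has a fixed point $\bar u$ as close to $\iota\nu$ as we wish. In particular, using (A.3), we can arrange that $\bar u$ and $u(t_0)$ are both within $\varepsilon_0$ of $\iota\nu$ in $|\cdot|_J$. Contraction then gives

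$$|u(t)-\bar u|_J\le2\varepsilon_0e^{-c(t-t_0)}\qquad(t\ge t_0).$$

Thus w.h.p. $u(t)\to\bar u$ and $\sup_t|u(t)|\le2$. Since $\nu$ may be taken arbitrarily close to $\mu_*$, we also have $|\bar u|^2\to r_\theta$.

**Step 4: removing the cutoff.** Let $\mathcal I=[0,\infty)$ if $\theta>\theta^*$, and $\mathcal I=[0,t_0]$ otherwise. Let $\mathcal G$ be the set of arrays $g$ for which the preceding estimates hold. On $\mathcal G$, the length $\ell=\int_{\mathcal I}|\dot u|\,dt$ is at most a constant $C_2$.

Take $g,g'\in\mathcal G$, with trajectories $u,u'$, and put $\Delta=|g-g'|/\sqrt d$. We claim that $\sup_{\mathcal I}|u-u'|\le C\Delta$. Both trajectories are bounded, so we may assume $\Delta$ is below a small constant. Up to time $t_0$, the claim follows from Lemma 1 and Grönwall's inequality. Afterwards, use the norm $|\cdot|_J$ belonging to $g$. While $|u-u'|_J\le\varepsilon_0$, both points lie in its contraction ball, so

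$$\frac{d^+}{dt}|u-u'|_J\le-c|u-u'|_J+C\Delta.$$

For small $\Delta$ this keeps the difference below $\varepsilon_0$ and proves the claim.

Since $|v^i_a|\le\sqrt N|v|$ and $N/d\le2/p$, the function $Y_{ia}=\sup_{\mathcal I}|u^i_a|$ is $C/\sqrt p$-Lipschitz on $\mathcal G$. By Minkowski's inequality, $N^{-1}\sum_{i,a}Y_{ia}^2\le\ell^2$. The law of the cutoff dynamics is invariant under relabelling players and actions. Hence

$$\mathbb E[Y_{ia}^2;\ \ell\le C_2]\le C_2^2/p.$$

Extend $Y_{ia}$ from $\mathcal G$ to all $g$ with the same Lipschitz constant. The extension has median $O(p^{-1/2})$. Gaussian concentration gives

$$\mathbb P\Big(\mathcal G,\ \max_{i,a}Y_{ia}>\delta/2\Big)\le pN\,e^{-c'p\delta^2}\to0.$$

So w.h.p. the cutoff never acts on $\mathcal I$, and $u$ solves (3) there. Uniformly on $\mathcal I$, we then have $Nx^i_a=1+O(\delta)$ and $\mathrm{KL}(x)=(\tfrac12+O(\delta))|u|^2$. When $\theta>\theta^*$, the matrix $\Phi'(\bar u)$ has spectral radius at most $1-c$, so the limit is stable. Both parts follow. ∎

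### 4. Proofs of Theorem 2 and Corollary 1

From now on $N$ is fixed, and constants may depend on it. Put $M=F'(m)D$. A QRE solves $F(m)=\theta u$. It is not unstable exactly when every eigenvalue of $M$ has real part at most $\theta$. For all strategy profiles,

$$1\le\lambda_i\le N,\qquad|m|^2\le C\ln\Lambda\le C'p,\qquad\|D_i-I\|\le C|m^i|.$$

Put $\omega_i=\operatorname{tr}(B_iD_i)/\lambda_i$ and $\Omega=\sum_i\omega_i$. We have $B_i\succeq I/N$ and $\operatorname{tr}D_i=N(1-\sum_a(x^i_a)^2)$. Hence $\Omega\ge p\,\eta(x)/N$.

**Lemma 6.** *W.h.p., simultaneously for all strategy profiles:*

1. *$\|A\|,|b|\le C\sqrt{\Lambda\ln p}$;*
2. *$\operatorname{tr}(AD)^2\ge(\Lambda/d)(\gamma\Omega^2-Cp^{3/2}\ln p)$.*

*Moreover, for fixed $j$ and $K$, $d^{-1}\operatorname{tr}M^j$ is within $o(1)$ of the $j$th moment of the semicircle law of variance $\gamma\Lambda$, uniformly over profiles with $\Lambda\le K$.*

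*Proof.* A net of mesh $1/(2p)$ in each slot shows that w.h.p. every $|G_k|$ is at most $p$ on tuples of unit vectors. The entries of $A/\sqrt\Lambda$ and $b/\sqrt\Lambda$ are then $p^{O(1)}$-Lipschitz in $x$. So it suffices to control $A$ and $b$ on a net of $e^{O(p\ln p)}$ profiles.

At one profile, $A/\sqrt\Lambda$ and $b/\sqrt\Lambda$ have covariance $O(1/d)$. Borell's inequality gives claim 1 with failure probability $e^{-C'p\ln p}$, where $C'$ is as large as we wish.

By Lemma 2, the variables $(d/\Lambda)\operatorname{tr}(A_{ij}D_jA_{ji}D_i)$, $i<j$, are independent and uniformly subexponential. Their means are $\gamma\omega_i\omega_j$. Bernstein's inequality gives claim 2 with failure probability $e^{-cp\ln^2p}$.

Now let $\Lambda\le K$. Then $|m|$, $|F|$ and $\|D-I\|_{\rm HS}$ are $O(1)$, so $\|M-A\|_{\rm HS}=O(\sqrt{\ln p})$. On matrices of norm $O(\sqrt{\ln p})$, the function $Z\mapsto d^{-1}\operatorname{tr}Z^j$ is $d^{-1/2}(\ln p)^{O(1)}$-Lipschitz in HS norm. We may therefore replace $M$ by $A$.

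A Lipschitz extension of this function, evaluated at $A$, is within $\varepsilon$ of its median except with probability $2\exp(-\varepsilon^2d^2/(\ln p)^{O(1)})$. This survives the union bound over the net.

To identify the median, compare the covariances of $(A_{ij},A_{ji})$ and $\sqrt\Lambda(W_{ij},W_{ji})$. They differ by $O(|m^i|^2+|m^j|^2)/d$. Coupling pair by pair gives $\mathbb E\|A-\sqrt\Lambda W\|_{\rm HS}^2=O(1)$, and Lemma 3 applies. ∎

**Lemma 7.** *If $\theta<\theta^*$ and $K$ is fixed, then w.h.p. every QRE with $\Lambda\le K$ is unstable.*

*Proof.* Call a QRE *bad* if it has $\Lambda\le K$ and is not unstable. Let $s(y)=(1+\gamma y)/\sqrt y$, which decreases on $(0,1/\gamma]$ to $2\sqrt\gamma$. For $1\le\Lambda_0\le\theta^2/(4\gamma)$, define $y\in(0,1/\gamma]$ by $\theta=\sqrt{\Lambda_0}\,s(y)$. Since $\theta<\Theta(y)=e^{y/2}s(y)$,

$$\ln\Lambda_0<y.\tag{A.4}$$

*The determinant.* Fix $\varepsilon>0$. We claim that w.h.p. every bad QRE admits such a $\Lambda_0$ with

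$$|\Lambda-\Lambda_0|\le\varepsilon,\qquad\frac2d\ln|\det(\theta-M)|\le\ln\frac{\Lambda_0}y+\gamma y+\varepsilon.\tag{A.5}$$

Work on events of probability tending to one on which Lemma 1 holds and all the moment errors in Lemma 6 tend to zero. Consider any sequence of bad QRE on these events. Their matrices $M$ are bounded in norm. Along a subsequence, $\Lambda\to\Lambda_0$ and the empirical eigenvalue law of $M$ converges. The limit $\nu$ has compact support in $\{\operatorname{Re}\zeta\le\theta\}$.

The Stieltjes transform of $\nu$ is analytic on $\operatorname{Re}z>\theta$. By Lemma 6, for large $z$ it equals the smaller root $\chi(z)$ of $z=1/\chi+\gamma\Lambda_0\chi$. This root has a branch point at $2\sqrt{\gamma\Lambda_0}$, so $\Lambda_0\le\theta^2/(4\gamma)$. Integrating from infinity gives, for real $z>\theta$,

$$\int\ln|z-\zeta|\,d\nu(\zeta)=-\ln\chi(z)+\tfrac12\gamma\Lambda_0\chi(z)^2.$$

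Every eigenvalue $\zeta$ of $M$ satisfies $|\theta-\zeta|\le|z-\zeta|$. So the right side bounds $\limsup d^{-1}\ln|\det(\theta-M)|$. Let $z\downarrow\theta$ and note that $\Lambda_0\chi(\theta)^2=y$. This proves the claim. If $\theta^2<4\gamma$, it shows that there are no bad QRE.

*The counting formula.* By (4), $F(0)$ has covariance $I/d$ and is independent of the field $F-F(0)$. QRE solve $\Psi(u)=F(0)$, where

$$\Psi(u)=\theta u-F(\psi(u))+F(0),\qquad\Psi'=\theta-M.$$

Condition on $\Psi$, apply the area formula, and then average. The expected number of QRE in a deterministic set $U$ with $|\det(\theta-M)|\le H$ is at most

$$H\int_U\varphi_u(\theta u)\,du,\tag{A.6}$$

where $\varphi_u$ is the density of $F(\psi(u))$.

*The volume.* By Lemma 1, bad QRE have $|u|\le C$. Let $v$ be $u$ with its blocks of norm above $p^{-1/4}$ set to zero. There are $O(\sqrt p)$ such blocks. On the others, $m^i=u^i+O(|u^i|^2)$. Hence

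$$|v|^2\le\ln\Lambda+o(1),\qquad\langle\hat m,v\rangle=(1+o(1))|v|^2.$$

Choose a sufficiently fine finite grid in the compact set

$$\{(\Lambda_0,\rho):1\le\Lambda_0\le\theta^2/(4\gamma),\ 0\le\rho\le\ln\Lambda_0\}.$$

Each bad QRE satisfies (A.5), with $2\varepsilon$ in place of $\varepsilon$, at some grid point for which it also lies in

$$U=\{u:|u|\le C,\ |\Lambda-\Lambda_0|\le2\varepsilon,\ \big||v|^2-\rho\big|\le2\varepsilon\}.$$

The positions and values of the large blocks contribute a factor $e^{O(\sqrt p\ln p)}$ to the volume. The remaining coordinates lie in a ball. Therefore

$$\operatorname{vol}U\le e^{o(d)}\big(2\pi e(\rho+2\varepsilon)/d\big)^{d/2}.$$

*The density.* By (4), the matrix $\Sigma=(d/\Lambda)\operatorname{Cov}F(m)$ satisfies

$$\bigoplus_i\lambda_i^{-2}I\preceq\Sigma\preceq I+\gamma\hat m\hat m^\top.$$

So $\det\Sigma\ge K^{-2(N-1)}$. Cauchy–Schwarz gives $\langle u,v\rangle^2\le\langle u,\Sigma^{-1}u\rangle\langle v,\Sigma v\rangle$. Hence

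$$\varphi_u(\theta u)\le e^{o(d)}\Big(\frac d{2\pi\Lambda}\Big)^{d/2}\exp\Big(-\frac{d\theta^2}{2\Lambda}\,\frac{|v|^2}{1+\gamma|v|^2}\Big).$$

*The exponent.* Combining these estimates, (A.6) is at most $e^{o(d)}(h(\rho,y)+\varepsilon')^{d/2}$. Here $\varepsilon'\to0$ uniformly as $\varepsilon\to0$, and

$$h(\rho,y)=\frac\rho y\exp\Big(1+\gamma y-\frac{s(y)^2\rho}{1+\gamma\rho}\Big).$$

We have $h(y,y)=1$, and for $0<\rho<y$,

$$\partial_\rho\ln h=\frac{s(\rho)^2-s(y)^2}{(1+\gamma\rho)^2}>0.$$

By (A.4), $\rho<y$ throughout the compact parameter set. So the maximum of $h$ there is below one. For small $\varepsilon$ the expected count is exponentially small, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 1 and 6, and take a QRE that is not unstable. We bound $\operatorname{tr}M^2$ in two ways.

The diagonal blocks of $M$ vanish, so its eigenvalues $z_l$ sum to zero. Since $\operatorname{Re}z_l\le\theta$, we get $\sum_l|\operatorname{Re}z_l|\le2\theta d$. Lemma 1 and $|m|^2\le C\ln\Lambda$ give

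$$\operatorname{tr}M^2\le\sum_l(\operatorname{Re}z_l)^2\le2\theta d\|M\|\le Cd\Lambda^{2/3}.\tag{A.7}$$

For the lower bound, put $\alpha=D^{1/2}\hat m$, $\beta=D^{1/2}b$ and $\phi=D^{1/2}F(m)$. At a QRE,

$$|\phi^i|^2=\theta^2\operatorname{Var}_{x^i}(\ln x^i)\le C|m^i|^2,$$

because this variance is bounded on the simplex and vanishes quadratically at its centre. So $|\alpha|,|\phi|\le C\sqrt{\ln\Lambda}$.

By Lemma 2, $M$ is similar to $\bar A+Z$, where $\bar A=D^{1/2}AD^{1/2}$ and $Z=(\alpha\beta^\top+\phi\alpha^\top)^\circ$. The diagonal blocks of $\bar A$ vanish, so Lemma 6 gives

$$|\operatorname{tr}\bar AZ|=|\langle\beta,\bar A\alpha\rangle+\langle\alpha,\bar A\phi\rangle|\le C\Lambda\sqrt p\,\ln p.$$

Since $\max_i|\alpha^i|\le C$, we also have

$$\operatorname{tr}Z^2\ge\langle\alpha,\beta\rangle^2+\langle\alpha,\phi\rangle^2+2|\alpha|^2\langle\beta,\phi\rangle-C(|\beta|^2+|\phi|^2)\ge-C\Lambda\ln p.$$

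With claim 2 of Lemma 6, these yield

$$\operatorname{tr}M^2\ge(\Lambda/d)(\gamma\Omega^2-Cp^{3/2}\ln p).$$

Comparing with (A.7) and using $\Omega\ge p\,\eta(x)/N$, we obtain

$$\eta(x)^2\le C\big(\Lambda^{-1/3}+p^{-1/2}\ln p\big).\tag{A.8}$$

Choose $K$ so that, for large $p$, (A.8) and $\Lambda>K$ imply $\eta\le1/8$. By Lemma 7, w.h.p. every QRE that is not unstable has $\Lambda>K$. At least half the players then have $\max_ax^i_a\ge3/4$, and hence $\lambda_i\ge9N/16\ge9/8$. So $\Lambda\ge(9/8)^{p/2}$. Applying (A.8) again gives $\eta=O(p^{-1/4}\sqrt{\ln p})$, which proves (9). ∎

**Proof of Corollary 1.** For each game, $F\circ\psi$ is bounded. So all trajectories of (3) are bounded, any limit is a QRE, and the QRE form a compact set. By Sard's theorem and the independence of $F(0)$ and $\Psi$, almost surely every QRE is nondegenerate. There are therefore finitely many.

The centre-stable manifold theorem (Shub 1987, Theorem III.7) places all trajectories that remain near an unstable fixed point on a submanifold of positive codimension. The initial points that converge to an unstable QRE lie in countably many preimages of such submanifolds under the flow, and so form a null set. Theorem 2 now gives the first claim.

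If $\gamma=1$, the function $G_0(X)-\theta\,\mathrm{KL}(x)$ has derivative $\theta\langle\dot u,D\dot u\rangle$ along (3). This is positive except at a QRE. The limit set of any trajectory is thus a connected subset of a finite set, so the trajectory converges. ∎
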